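# MINIMAX ESTIMATION UNDER UNKNOWN TRUNCATION AND OUTLIERS BASED ON THE $\mathcal K$-DIVERGENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study estimation of a parametric distribution when samples are recorded only inside an unknown set and a fraction $\epsilon$ of them are outliers. The dimension $p$ is fixed. The model is a positive real-analytic family with a compact connected parameter set, such as Gaussian mixtures of bounded order. Inside a known cube, the unknown set has probability bounded away from zero and a prescribed $L^1$ modulus of continuity. We determine the minimax total variation risk, up to constants, for every modulus, sample size $N$ and $\epsilon$. For sets of bounded perimeter and $p\ge3$, the risk under Huber contamination is of order
$$N^{-2/(p+2)}+\epsilon+\big(\epsilon/(N\log N)\big)^{1/(p+1)}.$$
Under adversarial contamination the logarithm disappears. Thus truncation and outliers together can cost polynomially more than the sum of their separate costs. Without outliers, the minimum $\mathcal K$-divergence estimator (M$\mathcal K$DE) of Sorek and Todros attains the minimax rate. With outliers, a nonlinear transformation of its weights does.

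***Index Terms—*** Divergences, minimax estimation, robust statistics, truncated data.

## 1. INTRODUCTION

Recorded data can depart from a parametric model in two basic ways. Spurious observations may be added, and genuine observations may be lost because they fall outside a detection region. The first defect is the subject of robust statistics [1] and motivates the density power divergences [2], [3]. In many models, the minimax risk under contamination is the uncontaminated risk plus a term determined by the contamination ratio [4].

The second defect is called truncation. A truncated Gaussian can be estimated efficiently when the truncation set is known, and no uniform guarantee exists when the set is arbitrary [5]. Kontonis, Tzamos and Zampetakis [6] treated unknown sets of bounded VC dimension or Gaussian surface area $\Gamma$. In the latter case, accuracy $\eta$ is reached with $p^{\Gamma^2\mathrm{poly}(1/\eta)}$ samples. Their algorithmic result was extended to general Gaussians and certain exponential families in [7]. The parametric rate is attainable for Gaussians when the boundary is algebraic of bounded degree [8]. These results are designed for growing dimension. They do not determine the rate in fixed dimension under a perimeter bound, and they do not cover mixtures or outliers.

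The $\mathcal K$-divergence of Sorek and Todros [9] was introduced to handle outliers in flexible models, notably Gaussian mixtures [10]. It weights the log-likelihood by Parzen's density estimate and renormalizes the model by the same weight. This weight also nearly vanishes wherever data are missing. The present paper starts from that observation.

**Main contribution:** We determine the minimax risk when both defects are present, for analytic models with compact parameter sets in fixed dimension. No identifiability or Fisher information condition is needed. The truncation set is constrained only through its mass and modulus of continuity inside a known cube.

Without outliers, the M$\mathcal K$DE applied to the samples in that cube is rate-optimal. For bounded perimeter and $p\ge3$, its optimal bandwidth satisfies $Nh^p\to0$, so Parzen's estimate itself is inconsistent. With outliers, the risk contains an interaction term, which is larger for adversarial outliers than for independent ones. We attain both rates by modifying the weights. We also give data-driven bandwidth rules and prove a limit on what any such rule can achieve.

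Several tools come from earlier work. Reweighting the data by an estimated density ratio appears in [6]. The pair-counting rate is that of quadratic functionals [11]. The lower bounds use moment matching for Poisson mixtures, as in [12], and the modified weight is related to the smoothed Good–Toulmin estimator [13]. Analogous phenomena are known in other problems: the price of tolerance in testing [14], a gap between oblivious and adaptive contamination in mean testing [15], and the failure of joint adaptation in density estimation [16]. The treatment of singular models follows Watanabe [17].

All proofs are given in the appendices.

## 2. THE MINIMAX RISK

In this section, we formulate the problem and state the main result.

### 2.1. Setting

Let $\{F_\theta\}$ be a family of distributions on $\mathbb R^p$, with densities $f_\theta$ w.r.t. Lebesgue's measure $\lambda$. We assume the following throughout.

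**Assumption A.** The parameter set $\Theta\subset\mathbb R^m$ is compact and connected. The densities $f_\theta$, $\theta\in\Theta$, are strictly positive and not all equal. For some open $U\supset\Theta$, the function $f_\theta(x)$ is real-analytic on $\mathbb R^p\times U$. Moreover, $\theta\mapsto f_\theta$ is real-analytic from $U$ into the space $E$ of bounded continuous integrable functions, normed by $\|\cdot\|_1+\|\cdot\|_\infty$.

The loss $d(\theta,\theta')$ is the total variation distance between the untruncated distributions $F_\theta$ and $F_{\theta'}$. For identifiable models with nonsingular Fisher information, it is equivalent to $|\theta-\theta'|$.

Fix a cube $B$, scaled to be $[0,1)^p$, and a number $0<\alpha<\max_\theta F_\theta(B)$. A *modulus* is a continuous, concave, nondecreasing function $\omega$ with $\omega(0)=0$ and $\omega(1)\ge4p$. For a measurable set $S$, write $S_B\triangleq S\cap B$. The pair $(\theta,S)$ is *admissible* if
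$$F_\theta(S_B)\ge\alpha,\qquad \lambda\big(S_B\,\triangle\,(S_B+z)\big)\le\omega(|z|)\quad\forall z\in\mathbb R^p. \tag{1}$$
Every measurable set satisfies the second condition for some modulus. If $S_B$ has perimeter at most $\Gamma$, where $\Gamma\ge4p$, one may take $\omega(t)=\Gamma t$.

Let $F_{\theta,S}$ denote $F_\theta$ conditioned on $S$. For $N\ge2$ and $0\le\epsilon\le1$, we consider two contamination models.

- **Model I (independent).** The $N$ samples are i.i.d. from a distribution $G$ within total variation $\epsilon$ of $F_{\theta,S}$. This includes Huber's model $G=(1-\epsilon)F_{\theta,S}+\epsilon Q$.
- **Model A (adversarial).** An adversary inspects $N$ i.i.d. samples from $F_{\theta,S}$, replaces at most $\epsilon N$ of them, and may reorder the list.

The minimax risk $R$ is the infimum, over possibly randomized estimators, of the supremum of $\mathbb E\,d(\hat\theta,\theta)$ over admissible pairs and contaminations. Unless stated otherwise, the positive constants $c,C$ and those implied by $\asymp$ and $\lesssim$ depend only on the model, $p$ and $\alpha$.

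### 2.2. Main result

Let $\mathcal H$ be the set of bandwidths $h=2^{-j}$ with $2^{-p}N^{-2}<h^p\le N^{-1}$. For $h\in\mathcal H$, define
$$\nu\triangleq Nh^p\le1,\qquad \ell_1\triangleq\log(e+\epsilon N),\qquad \ell_2\triangleq\log(e+\epsilon\sqrt N),$$
$$v(h)\triangleq\frac1{\sqrt{N\nu}}+\frac{\epsilon}{\tau},\qquad 
\tau\triangleq\begin{cases}\min\{1,\ \ell_1\nu,\ \ell_2^{3/2}\sqrt\nu\}&\text{in Model I},\\ \nu&\text{in Model A}.\end{cases}\tag{2}$$

**Theorem 1** (Minimax risk)**.** *In each model, and for every $\omega$, $N$ and $\epsilon$,*
$$R\asymp r\triangleq\min\Big\{1,\ \min_{h\in\mathcal H}\,[\omega(h)+v(h)]\Big\}. \tag{3}$$
*Restricting Model I to Huber's model does not change this rate.*

Theorem 1 follows from Theorems 3 and 4 below. For sets of bounded perimeter it takes a simpler form.

**Corollary 1.** *Let $\omega(t)=\Gamma t$, and allow the constants to depend on $\Gamma$. For $p\le2$, $R\asymp N^{-1/2}+\epsilon$ in both models. For $p\ge3$,*
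$$R\asymp N^{-\frac2{p+2}}+\epsilon+\begin{cases}\big(\epsilon/(N\log N)\big)^{\frac1{p+1}}&\text{in Model I},\\ (\epsilon/N)^{\frac1{p+1}}&\text{in Model A}.\end{cases}\tag{4}$$

**Remark 1.** *Let $p\ge3$ and $\epsilon=N^{-a}$ with $1/p<a<p/(p+2)$. The last term in (4) then exceeds the other two by a power of $N$. In this range the two contamination models also have different minimax rates.*

## 3. MINIMUM $\mathcal K$-DIVERGENCE ESTIMATORS

In this section, we derive the estimators and bound their risks.

### 3.1. Derivation

Let $g$ be the data density and $K_h(x)\triangleq h^{-p}K(x/h)$ a kernel. With $\psi\triangleq K_h*g$, the $\mathcal K$-divergence is the Kullback–Leibler divergence between the densities proportional to $\psi g$ and $\psi f_\theta$. Suppose that $g\propto f_\theta1_S$. If $\psi$ vanished outside $S$, these two densities would coincide. The only bias therefore comes from the weight that smoothing moves across the boundary.

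For finite signed measures $A$ and $W$, write $A(\phi)\triangleq\int\phi\,dA$ and consider
$$\mathcal J(\theta)\triangleq\frac{A(\log f_\theta)}{A(1)}-\log W(f_\theta).\tag{5}$$
Each estimator below is a measurable maximizer of (5) over $\Theta$. If (5) is undefined somewhere on $\Theta$, the estimator is an arbitrary point. The M$\mathcal K$DE of [9], applied to the samples in $B$, corresponds to
$$A=\frac1{N(N-1)}\sum_{i\ne j}K_h(x_i-x_j)\,\delta_{x_i},\qquad dW=\frac1N\sum_jK_h(\cdot-x_j)\,d\lambda,\tag{6}$$
where the sums run over those samples.

### 3.2. Performance without outliers

**Theorem 2** (Optimality of the M$\mathcal K$DE)**.** *Let $\epsilon=0$, and let $K$ be a bounded probability density with a finite first moment. For every admissible pair and $0<h\le1$, the estimator (5)–(6) satisfies*
$$\mathbb E\,d(\hat\theta,\theta)\le C\Big(\omega(h)+N^{-1/2}+N^{-1}h^{-p/2}\Big),$$
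*where $C$ also depends on $K$. In particular, a suitable bandwidth attains (3).*

**Remark 2.** *If $h\to0$ and $N^2h^p\to\infty$, the M$\mathcal K$DE is therefore consistent under every measurable truncation set with $\lambda(S_B)>0$.*

### 3.3. Robustness analysis

In (6), a cluster of $j$ coincident outliers receives total weight proportional to $j(j-1)$. To prevent this, we transform the neighbor counts.

Draw $N'\sim\mathrm{Poisson}(N/2)$ and keep a uniformly random subset of $\min\{N',N\}$ samples. Partition $B$ into cubes $I$ of side $h$, called cells, with centers $z_I$. Let $N_I$ be the number of kept samples in $I$. For $k\ge0$ and $j=0,1,\dots$, put
$$w_k(j)\triangleq1-\frac{(-k)^j}{j!},\qquad A=\sum_IN_I\,w_k(N_I-1)\,\delta_{z_I},\qquad W=\sum_Iw_k(N_I)\,\delta_{z_I}.\tag{7}$$
Since $w_k(0)=0$, only occupied cells contribute, and no integration is required. For $k=0$, a sample has weight one if it shares its cell and weight zero otherwise. Taking $k>0$ multiplies the mean weight of ordinary cells by about $1+k$, while the mean weight of every cell stays bounded.

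**Theorem 3** (Upper bound)**.** *Let $h\in\mathcal H$. Take $k=0$ in Model A. In Model I take $k=c_0\tau/\nu$, where $c_0$ is a sufficiently small constant. For every admissible pair and contamination, the estimator $\hat\theta_h$ defined by (5) and (7) satisfies*
$$d(\hat\theta_h,\theta)\le C_0\,\omega(h)+Z_h,\qquad Z_h\ge0,\quad \mathbb EZ_h\le C_0\,v(h).\tag{8}$$

### 3.4. Lower bounds

For any estimator, let $\rho_{\rm tr}$ be its worst-case risk over admissible pairs without outliers. Let $\rho_{\rm out}$ be its worst-case risk in Model A over admissible pairs with $S=B$.

**Theorem 4** (Lower bound)**.**

*(a) In Huber's model, every estimator has worst-case risk at least $cr$, with $r$ computed for Model I.*

*(b) Every estimator satisfies $\rho_{\rm tr}+\rho_{\rm out}\ge cr$, with $r$ computed for Model A.*

## 4. SELECTION OF THE BANDWIDTH PARAMETER

The rule in [9] minimizes an estimated variance and omits the bias. Here there are two biases, one increasing in $h$ and one decreasing. Following the method of Goldenshluger and Lepski [18], consider
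$$\hat h\in\arg\min_{h\in\mathcal H}\Big\{2a(h)+\max_{h'\in\mathcal H,\ h'\ge h}\big[d(\hat\theta_h,\hat\theta_{h'})-2a(h')\big]_+\Big\}.\tag{9}$$

**Theorem 5** (Adaptation)**.**

*(a) In Model A, take $a=C_0\omega$. The resulting estimator does not use $\epsilon$ and has risk at most $Cr$.*

*(b) In either model, take $a=10C_0|\mathcal H|v$ and replace $h'\ge h$ by $h'\le h$. The resulting estimator does not use $\omega$. Its error is at most $Cr\log N$ with probability at least $0.9$.*

Some prior knowledge is necessary, for any bandwidth rule and indeed for any estimator.

**Corollary 2.** *Let $p\ge3$, $\omega(t)=\Gamma t$ with $\Gamma$ fixed, and $\epsilon=N^{-2/(p+2)}$. Each of $\rho_{\rm tr}$ and $\rho_{\rm out}$ can separately be made $O(N^{-2/(p+2)})$. However, every estimator satisfies the polynomially larger lower bound*
$$\max\{\rho_{\rm tr},\rho_{\rm out}\}\ge cN^{-\frac{p+4}{(p+1)(p+2)}}.$$

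## 5. EXAMPLE

Consider Gaussian mixtures with a bounded number of components, means in a fixed ball, and covariance eigenvalues in a fixed compact interval of $(0,\infty)$. Weights may vanish and components may coincide. The density extends holomorphically to nearby complex parameters under a common Gaussian envelope, so Cauchy's estimates give Assumption A.

Take $p=10$, the dimension used in [9], and truncation sets of bounded perimeter. Without outliers the minimax rate is $N^{-1/6}$. A contamination ratio $\epsilon=N^{-1/6}$ with $S=B$ also permits error $O(N^{-1/6})$. With both defects, the rate is $N^{-7/66}(\log N)^{-1/11}$ in Huber's model and $N^{-7/66}$ in the adversarial model.

## 6. CONCLUSION

The $\mathcal K$-divergence corrects for unknown truncation at the minimax rate, and a modification of its weights remains optimal when outliers are added. The rate is the same for all models satisfying Assumption A. The results are statistical and concern fixed dimension. The constants, including the tuning constants $c_0$ and $C_0$, are not explicit, and we make no claim about the cost of maximizing (5) globally.

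## APPENDIX A: TWO LEMMAS

Let $\|\cdot\|_\circ$ be the $C^{p+2}$ norm on $B'\triangleq[-\frac12,\frac32]^p$. By compactness, the densities are uniformly bounded in this norm and bounded below on $B'$.

We use Hironaka's theorem in the following form [19]. Let $D\not\equiv0$ be real-analytic near a point. Then there is a proper analytic map $\varphi$ from a manifold to a neighborhood of that point, which is an isomorphism over $\{D\neq0\}$. Around each point of the manifold there are coordinates in which $D\circ\varphi$ is a monomial times a nonvanishing analytic function.

**Lemma 1.** *For $\theta,\theta'\in\Theta$, let $l\triangleq\log(f_\theta/f_{\theta'})$ and $d\triangleq d(\theta,\theta')$. Then*
$$\|l\|_\circ+\|f_\theta-f_{\theta'}\|_\circ+\|f_\theta-f_{\theta'}\|_\infty\le Cd.$$
*For each $C'\ge1$ there is $c>0$ such that $\mathrm{Var}_P(l)\ge cd^2$ for every distribution $P$ on $B$ with density at most $C'$.*

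*Proof.* It suffices to show that every sequence $(\theta_i,\theta_i')$ with $d_i>0$ has a subsequence along which such bounds hold. Put
$$\Phi(x;\theta,\theta')\triangleq f_\theta(x)f_{\theta'}(0)-f_{\theta'}(x)f_\theta(0),\qquad D\triangleq\int_B\Phi^2d\lambda.$$
An analytic function that vanishes on $B$ vanishes identically, and proportional densities are equal. Hence $D>0$ along the sequence. After passing to a subsequence, $(\theta_i,\theta_i')=\varphi(u_i)$ with $u_i\to0$, in a chart where $D\circ\varphi$ is $u^{2\beta}$ times a positive function. The exponents are even because $D\ge0$.

If $\beta_1>0$, then $\Phi$ vanishes on $\{u_1=0\}$. It is therefore divisible by $u_1$, both as a jointly analytic function and as an $E$-valued analytic function. Repeating this gives
$$\Phi(x;\varphi(u))=u^\beta a(x;u),\qquad a(\cdot;0)\not\equiv0,\qquad a(0;0)=0.$$
With $s_i\triangleq u_i^\beta$ and $b_i\triangleq f_{\theta_i}(0)/f_{\theta_i'}(0)$,
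$$f_{\theta_i}-b_if_{\theta_i'}=s_i\,a(\cdot;u_i)/f_{\theta_i'}(0).\tag{10}$$
Integration gives $|1-b_i|\le C|s_i|$. Thus $d_i$ and the three norms in the lemma are all $O(|s_i|)$.

By (10), $e^{l_i}=b_i+s_i\psi_i$, where $\psi_i$ converges uniformly on $B$ to an analytic function $\psi\not\equiv0$ with $\psi(0)=0$. Since $\psi$ is nonconstant, its level sets are null. Consequently,
$$\sup_y\lambda\{x\in B:|\psi(x)-y|\le t\}\to0\quad\text{as }t\to0.$$
For large $i$, it follows that $\mathbb E_P|e^{l_i}-y|\ge c|s_i|$ for all $y$ and all $P$ as in the lemma. Taking $P$ uniform and $y=1$ gives $d_i\ge c|s_i|$. Taking $y=\exp\mathbb E_Pl_i$, and using that $l_i$ is uniformly bounded on $B$, gives $\mathrm{Var}_P(l_i)\ge cs_i^2$. ∎

For a finite signed measure $\mu$, define
$$\|\mu\|_*\triangleq|\mu|(B^c)+\sum_{j\in\mathbb Z^p}(1+|j|)^{-p-2}\Big|\int_Be^{\mathrm i\pi j\cdot x}d\mu\Big|.$$
This norm is at most $C$ times the total variation norm. Moving a unit mass within a cell changes a measure by at most $Ch$ in this norm. Multiplying $\phi$ by a smooth cutoff and expanding it in a Fourier series on $B'$ gives
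$$\Big|\int_B\phi\,d\mu\Big|\le C\|\phi\|_\circ\|\mu\|_*.\tag{11}$$

**Lemma 2.** *Let $(\theta,S)$ be admissible. Let $w$ vanish outside $S_B$, with $0\le w\le C$ and $\int w\,d\lambda\ge c$. Put $dW_0\triangleq w\,d\lambda$ and $dA_0\triangleq w\,dF_{\theta,S}$. If $A$ is concentrated on $B$, any maximizer of (5) satisfies*
$$d(\hat\theta,\theta)\le C\zeta,\qquad\zeta\triangleq\|A-A_0\|_*+\|W-W_0\|_*.$$

*Proof.* Since $d\le1$, we may assume that $\zeta$ is small. Then $A(1)$ and all $W(f_{\theta'})$ lie in $[c,C]$. For $\theta'\in\Theta$, put $l=\log(f_{\theta'}/f_\theta)$ and $d=d(\theta',\theta)$. We have
$$\mathcal J(\theta')-\mathcal J(\theta)=\frac{A(l)}{A(1)}-\log\Big(1+\frac{W(f_{\theta'}-f_\theta)}{W(f_\theta)}\Big).$$
By (11) and Lemma 1, replacing $(A,W)$ by $(A_0,W_0)$ changes this expression by at most $C\zeta d$.

The distribution $P=A_0/A_0(1)$ has a bounded density proportional to $wf_\theta$. After the replacement, the expression therefore equals
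$$-\log\mathbb E_Pe^{\,l-\mathbb E_Pl}\le-c\,\mathrm{Var}_P(l)\le-cd^2.$$
The first inequality uses the boundedness of $l$ on $B$, and the second is Lemma 1. At a maximizer, $0\le-cd^2+C\zeta d$. ∎

## APPENDIX B: UPPER BOUNDS

### B.1. Proof of Theorem 2

Apply Lemma 2 with $w=f_\theta1_{S_B}/F_\theta(S)$. By (1), $\|w(\cdot-z)-w\|_1\le C\omega(|z|)$. Concavity gives $\omega(h|z|)\le(1+|z|)\omega(h)$, so $\|K_h*w-w\|_1\le C\omega(h)$.

The means of $A$ and $W$ have densities $w\,(K_h*w)$ and $K_h*w$. Hence both biases, and $\mathbb EW(B^c)$, are at most $C\omega(h)$.

Each Fourier coefficient of $W$ is an average of bounded i.i.d. variables, with variance at most $1/N$. Each Fourier coefficient of $A$ is a $U$-statistic of order two. Its kernel has bounded conditional means and second moment at most $Ch^{-p}$. By Hoeffding's formula, its variance is at most $C/N+C/(N^2h^p)$. Summing the series in $\|\cdot\|_*$ completes the proof. ∎

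### B.2. Proof of Theorem 3

We first treat i.i.d. samples, with either choice of $k$. Put $\kappa\triangleq1+k$, so that $c_0\tau\le\kappa\nu\le2$. The event $N'>N$ has probability at most $2/N$, and we add its indicator to $Z_h$. We may then treat the counts as independent Poisson variables with means $t_I=NG(I)/2$.

Let $t_I^0\triangleq NF_{\theta,S}(I)/2$ and $s_I\triangleq\lambda(S\cap I)/h^p$. Then
$$t_I^0\asymp\nu s_I,\qquad t_I^0\le C_1\nu,\qquad\sum_I|t_I-t_I^0|\le\epsilon N.\tag{12}$$

**Mean weights.** For $\xi\sim\mathrm{Poisson}(t)$, put $X=\xi w_k(\xi-1)$ and $Y=w_k(\xi)$. Summing the series gives
$$\mathbb EY=\Omega(t)\triangleq1-e^{-t}J_0(2\sqrt{kt}),\qquad\mathbb EX=t\,\Omega(t),$$
where $J_0$ is the Bessel function. Since $|J_0|\le1$ and $|J_0'(y)|\le y/2$, we have $0\le\Omega\le2$ and $|\Omega'|\le\kappa$. Also, $J_0(2\sqrt y)\le e^{-cy}$ on $[0,2C_1]$, because $J_0(2\sqrt y)=1-y+O(y^2)$ and $J_0<1$ away from zero. Thus, for $t^0\le C_1\nu$ and every $t\ge0$,
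$$\Omega(t^0)\asymp\kappa t^0,\qquad|t\,\Omega(t)-t^0\Omega(t^0)|\le(2+\kappa t^0)|t-t^0|\le C|t-t^0|.\tag{13}$$

Multiply $A$ by $2/(N\kappa\nu)$ and $W$ by $1/(N\kappa)$, which does not change the maximizers. We apply Lemma 2 with $w=1_S\,\Omega(t_I^0)/(\kappa\nu)$ on each cell $I$. Then $w\asymp s_I$ on $S\cap I$, and Cauchy–Schwarz gives
$$\int w\,d\lambda\asymp h^p\sum_Is_I^2\ge\lambda(S_B)^2\ge c.$$

**Bias.** Suppose first that $t_I=t_I^0$ for all $I$. Then $\mathbb EA(I)=A_0(I)$, and $|\mathbb EW(I)-W_0(I)|\le Ch^ps_I(1-s_I)$. Counting pairs of points in a common cell gives
$$h^{2p}\sum_Is_I(1-s_I)\le\int_{[-h,h]^p}\lambda\big(S_B\triangle(S_B+z)\big)dz\le Ch^p\omega(h).$$
Moving masses to the cell centers costs $Ch\le C\omega(h)$. The total bias is therefore at most $C\omega(h)$. By (12), (13) and $|\Omega'|\le\kappa$, passing from $t_I^0$ to $t_I$ adds at most $C\epsilon/(\kappa\nu)+C\epsilon\le C\epsilon/\tau$.

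**Variance.** Call a cell light if $t_I\le2C_1\nu$, and heavy otherwise. For light cells we use
$$w_k(j)^2\le2+\frac{2k^{2j}}{j!^2},\qquad\sum_{j\ge1}\frac{y^j}{j!^3}\le ye^{3y^{1/3}},\qquad\mathbb EX^2=t\,\mathbb E[(\xi+1)w_k(\xi)^2].$$
Since $w_k(0)=0$ and $j+1\le2^j$, these give
$$\mathbb EY^2\le C\kappa^2\nu\,\Xi^2,\qquad\mathbb EX^2\le C\kappa^2\nu^2\,\Xi^2,\qquad\Xi\triangleq\exp\big(C(k^2\nu)^{1/3}\big),$$
with constants independent of $c_0$.

For heavy cells, note that $|X-\xi|$ and $|Y|$ vanish when $\xi=0$ and never exceed $2e^{2k}$. Both variances are therefore at most $Ce^{4k}t$. By (12), the means of the heavy cells sum to at most $2\epsilon N$. Independence across cells now yields
$$\mathbb E\|A-\mathbb EA\|_*+\mathbb E\|W-\mathbb EW\|_*\le\frac{C\,\Xi}{\sqrt{N\nu}}+\frac{Ce^{2k}\sqrt{\epsilon N}}{N\kappa\nu}.\tag{14}$$

**Model I.** Here $k\le c_0\ell_1$ and $k^2\nu\le c_0^2\ell_2^3$. For small $c_0$,
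$$e^{2k}\sqrt{\epsilon N}\le C(1+\epsilon N),\qquad\Xi\le(e+\epsilon\sqrt N)^{1/2}\le C\big(1+\epsilon\sqrt N/\ell_2^{3/2}\big).$$
Since $N\nu>2^{-p}$ and $\tau\le\ell_2^{3/2}\sqrt\nu$, the right side of (14) is at most $Cv(h)$.

**Model A.** Apply the preceding analysis to the clean sample, with $k=0$ and $\epsilon=0$. One replacement changes the measures in (7) by at most $4$ and $2$ in total variation norm. After rescaling, the adversary therefore adds at most $C\epsilon/\nu$ to $\zeta$. ∎

## APPENDIX C: PROOF OF THEOREM 4

### C.1. Preliminary reductions

Fix $\theta_0$ with $F_{\theta_0}(B)>\alpha$. By connectedness, for every small $\eta>0$ there is $\theta_1$ with $d(\theta_0,\theta_1)=\eta$. Write $f_j=f_{\theta_j}$ and $q\triangleq bf_1/f_0$, where $b$ is chosen so that $\inf_Bq=1$. Lemma 1 gives, on $B$,
$$1\le q\le1+C\eta,\qquad|\nabla q|\le C\eta,\qquad|b-1|\le C\eta.$$

The densities of $F_{\theta_0,B}$ and $F_{\theta_1,B}$ have ratio $1+O(\eta)$. For $\eta=c/\sqrt N$, their $N$-fold products are within total variation $1/2$. For $\eta=c\epsilon$, the second is a Huber contamination of the first. In that case a maximal coupling also converts one sample into the other with at most $\epsilon N$ replacements, with probability at least $0.9$. Both quantities in Theorem 4 are therefore at least
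$$c(N^{-1/2}+\epsilon).\tag{15}$$

It now suffices to prove the lower bound $c\min\{1,\omega(h),v(h)\}$ for each $h\in\mathcal H$. To see this, take the smallest $h$ with $\omega(h)>v(h)$.

- If there is none, the largest bandwidth shows that $r\le C(N^{-1/2}+\epsilon)$.
- If $h=\min\mathcal H$, then $v(h)\ge1$.
- Otherwise, $r\le2v(h/2)\le2^{p+1}v(h)$.

From here on, fix $h\in\mathcal H$ and let $\eta\le c\min\{1,\omega(h)\}$.

### C.2. Random truncation sets

For each cell, put $q_I\triangleq\inf_Iq$ and $\gamma_I\triangleq1-1/q_I\le C\eta$. We shall choose probability laws $U_{0,I}$ on $[1,\infty)$ and $U_{1,I}$ on $\{0\}\cup[q_I,\infty)$ such that
$$U_{1,I}\{0\}\le\gamma_I,\qquad\int(u-1)\,dU_{0,I}\le c_1\epsilon,\qquad\int(u-q_I)_+\,dU_{1,I}\le c_1\epsilon,\tag{16}$$
where $c_1$ is small. Under hypothesis $j$, draw $u_I\sim U_{j,I}$ independently. With $n\triangleq400N/\alpha$, define clean and outlier intensities as follows.

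- **Hypothesis 0.** Take $S=B$. The clean intensity is $nf_01_B$, and the outlier intensity on $I$ is $n(u_I-1)f_0$.
- **Hypothesis 1.** Take $S=B\setminus(H\cup H')$, where $H$ is the union of the cells with $u_I=0$. The clean intensity is $nbf_11_S$, and the outlier intensity on $I$ is $n(u_I-q_I)_+f_0$.

The set $H'$ removes the variation of $q$ within cells. On $I$, put $s(x)\triangleq1-q_I/q(x)$, so that $0\le s\le C\eta h$ and $|\nabla s|\le C\eta$. Split the cells into subcubes of side $h^2$. In each subcube, draw an independent uniform variable $V\in[0,1]$ and place $\{s>V\}$ in $H'$.

We check admissibility. Let $D=H\cup H'$. Then $\mathbb E\lambda(D)\le C\eta$ and $\mathbb E\,\mathrm{Per}(H)\le C\eta/h$. The coarea formula states that the perimeters of the level sets of a function integrate to its total variation [20]. Applied on each subcube, it gives
$$\mathbb E\,\mathrm{Per}(H')\le C\eta+C\eta h/h^2\le C\eta/h.$$
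Also, $\lambda(D\triangle(D+z))\le\min\{2\lambda(D),|z|\mathrm{Per}(D)\}$. By Markov's inequality, with probability at least $0.99$ we have $\lambda(D)\le C\eta$ and
$$\lambda(D\triangle(D+z))\le C\eta\min\{1,|z|/h\}\le\omega(|z|)/2\quad\forall z.$$
The last step uses concavity and $\eta\le c\,\omega(h)$. The cube $B$ contributes at most $2p\min\{1,|z|\}\le\omega(|z|)/2$. Hence $(\theta_1,S)$ is admissible on this event.

Run a Poisson process with the total intensity over times $[0,\infty)$. Its first $N$ points are i.i.d. from the normalized intensity. When the pair is admissible, the clean intensity has mass at least $n\alpha/2=200N$. By (16) and the inequalities of Markov and Chebyshev, under either hypothesis the following hold together with probability at least $0.95$:

- the pair is admissible;
- the outlier fraction is at most $\epsilon$;
- at least $N$ points arrive by time one.

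An estimator with risk below $\eta/100$ would thus give a test, based on the process up to time one, with both error probabilities below $0.07$. It suffices to show that the two laws of this process are within total variation $1/2$.

### C.3. Reduction to cell counts

Condition on $(u_I)$ under hypothesis 1. On a subcube of an undeleted cell, the clean intensity is $(1+\Delta)\,d\Lambda$, where
$$d\Lambda=nq_If_0\,d\lambda,\qquad\Delta=\frac{1-1_{H'}}{1-s}-1.$$
Pointwise, $\mathbb E\Delta=0$, $|\Delta|\le1$ and $\mathbb E\Delta^2\le C\eta h$. The $\chi^2$ divergence between this Poisson mixture and the process with intensity $\Lambda$ is
$$\mathbb E\exp\Big(\int\Delta\Delta'\,d\Lambda\Big)-1,$$
where $\Delta'$ is an independent copy of $\Delta$. The exponent is bounded, has mean zero, and has second moment at most $C(\eta h)^2(Nh^{2p})^2$. Over the $h^{-2p}$ subcubes, these divergences sum to at most $C\eta^2h^2\nu^2\le C\eta^2$.

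We may therefore set $\Delta=0$ at a cost of $C\eta$ in total variation. Adding the outlier process does not increase this cost. Under both hypotheses the intensity on $I$ is now $nu_If_0$, so the cell counts are sufficient. Their laws are
$$P_j=\int\mathrm{Poisson}(tu)\,dU_{j,I}(u),\qquad t=nF_{\theta_0}(I)\le C\nu.$$
Squared Hellinger distance is subadditive over cells and is bounded by both the $L^1$ distance and the $\chi^2$ divergence. Hence it suffices that, in every cell,
$$\min\{\|P_1-P_0\|_1,\ \chi^2(P_1\|P_0)\}\le h^p/16=\nu/(16N).\tag{17}$$

We drop the index $I$, so that $q=1/(1-\gamma)\le2$, and put $m_j\triangleq\int(u-1)^jd(U_1-U_0)$. For compactly supported laws with $U_0\{1\}\ge1/2$,
$$\|P_1-P_0\|_1\le\sum_j\frac{(2t)^j}{j!}|m_j|,\qquad\chi^2(P_1\|P_0)\le2\sum_j\frac{t^j}{j!}m_j^2.\tag{18}$$
The first bound is Taylor's expansion at $u=1$, since the $j$th derivative of $\mathrm{Poisson}(tu)$ has $L^1$ norm at most $(2t)^j$. For the second, use $P_0\ge\frac12\mathrm{Poisson}(t)$. Relative to $\mathrm{Poisson}(t)$, the likelihood ratios at $u$ and $u'$ have inner product $e^{t(u-1)(u'-1)}$, and expanding this exponential gives the bound.

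### C.4. Moment matching

**Lemma 3.** *Let $L\ge2$ be an integer and $M\ge16L^2$. There are compactly supported laws $U_0$ on $[1,\infty)$ and $U_1$ on $\{0\}\cup[q,\infty)$ with $U_0\{1\}\ge1/2$ and $U_1\{0\}\le\gamma$, for which both integrals in (16) are at most $6\gamma L^2/M$, and*
$$m_j=0\quad(j\le L),\qquad|m_j|\le8\gamma L^2M^{j-2}\quad(j>L).$$

*Proof.* Let $T$ be a polynomial of degree less than $L$. Markov's polynomial inequality on $[-1,M]$ gives $\sup|T'|\le(2L^2/M)\sup|T|$. It follows that $\sup_{[-1,M]}|T|\le\frac43\sup_{[1,M]}|T|$, and hence
$$|T(q-1)-T(-1)|\le\frac{6L^2}M\sup_{[1,M]}|T|.$$
By the Hahn–Banach and Riesz theorems, the functional $T\mapsto T(q-1)-T(-1)$ is represented by a signed measure $\mu$ on $[1,M]$ of norm at most $6L^2/M$.

Let $\sigma$ be the image of $\gamma\,\mu(dy)/y$ under $y\mapsto1+y$. Since $(1-\gamma)(q-1)=\gamma$,
$$\int(u-1)^jd\sigma=(1-\gamma)(q-1)^j+\gamma(-1)^j,\qquad1\le j\le L.$$
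Let $\sigma_\pm$ be the positive and negative parts of $\sigma$, with masses $a_\pm\le3\gamma/8$. Take
$$U_0=\frac{(1+a_--a_+)\delta_1+\sigma_+}{1+a_-},\qquad U_1=\frac{\gamma\delta_0+(1-\gamma)\delta_q+\sigma_-}{1+a_-}.$$
Their first $L$ moments agree. The remaining claims follow from $\int(u-1)^jd|\sigma|\le6\gamma L^2M^{j-2}$ for $j\ge1$. ∎

### C.5. Proof of part (a)

By (2) and (15), three terms of $v(h)$ remain to be treated.

**(i) The case $\eta\le c/\sqrt{N\nu}$.** Take $U_0=\delta_1$ and $U_1=\gamma\delta_0+(1-\gamma)\delta_q$, so that there are no outliers. Then $m_0=m_1=0$ and $|m_j|\le2\gamma$. By (18), $\chi^2\le C\eta^2\nu^2$, which gives (17).

In the next two cases we use Lemma 3 and the following consequence of $i!\ge(i/e)^i$:
$$L^2\sum_{j>L}\frac{y^{j-2}}{j!}\le\sum_{i\ge L-1}\frac{y^i}{i!}\le Ce^{-L},\qquad0\le y\le L/20.$$

**(ii) The case $\eta\le c\epsilon/(\ell_1\nu)$.** Take $L=\lceil2\ell_1\rceil$ and $M=c_2L/\nu$, with $c_2$ chosen so that $2tM\le L/20$. The integrals in (16) are at most $C\eta L\nu\le c_1\epsilon$. By (18),
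$$\|P_1-P_0\|_1\le C\eta\nu^2e^{-L}\le Cc\,(\epsilon Ne^{-L})\,\nu/N.$$
Since $\epsilon Ne^{-L}\le1$, (17) holds for small $c$.

**(iii) The case $\eta\le c\epsilon/(\ell_2^{3/2}\sqrt\nu)$.** Take $L=\lceil2\ell_2\rceil$ and $M=c_2\sqrt{L/\nu}$, with $tM^2\le L/20$. The integrals in (16) are at most $C\eta L^{3/2}\sqrt\nu\le c_1\epsilon$. By (18),
$$\chi^2\le C\eta^2\nu^2L^2e^{-L}\le Cc^2(\epsilon^2Ne^{-L})\,\nu/N,$$
and again (17) holds.

If the requirement $M\ge16L^2$ fails in (ii) or (iii), the corresponding term of $v(h)$ is at most $C\epsilon$, and (15) applies. This proves (a).

### C.6. Proof of part (b)

Case (i) uses no outliers, so $\rho_{\rm tr}\ge c\min\{1,\omega(h),(N\nu)^{-1/2}\}$. It remains to treat $\eta\le c\epsilon/\nu$, for which we use the laws of case (i).

Their means agree, and $\int(u-1)^2dU_1\le2\gamma$. For $0\le u\le2$,
$$\sum_ii\,\big|\partial_u^2\,\mathrm{Poisson}(tu)\{i\}\big|\le Ct^2.$$
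Taylor's formula therefore gives $\sum_ii\,|P_1(i)-P_0(i)|\le C\eta\nu^2$. Under a maximal coupling, the two cell counts differ by at most this amount in expectation.

In each cell, generate both processes from initial segments of one i.i.d. sequence of locations and arrival times. The expected number of differing points is at most $Ch^{-p}\eta\nu^2=C\eta\nu N\le\epsilon N/100$. Each insertion or deletion changes the set of the first $N$ points by at most one replacement.

Together with C.2 and C.3, this couples a sample from $F_{\theta_0,B}$ with a sample from $F_{\theta_1,S}$. With probability at least $0.8$, the pair $(\theta_1,S)$ is admissible and the samples differ by at most $\epsilon N$ replacements. Given the first sample, the adversary draws the second from its conditional law and outputs it whenever the budget permits. On this event the estimator sees the same data under both parameters. Hence $\rho_{\rm out}+\rho_{\rm tr}\ge0.8\eta$. ∎

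## APPENDIX D: REMAINING PROOFS

**Proof of Theorem 5.** Suppose that $d(\hat\theta_h,\theta)\le a(h)+b(h)$ on $\mathcal H$, with $a$ nondecreasing and $b$ nonincreasing. Let $\Psi$ be the criterion in (9). Then $\Psi\le2(a+b)$, and $d(\hat\theta_h,\hat\theta_{h'})\le\Psi(h)+\Psi(h')$ for all $h,h'$. Therefore
$$d(\hat\theta_{\hat h},\theta)\le5\min_h\,[a(h)+b(h)].$$

For (a), take $b(h)=\max_{h'\ge h}Z_{h'}$. In Model A, $v(2h)\le2^{-p/2}v(h)$, so $\mathbb Eb(h)\le Cv(h)$.

For (b), reverse the order of the bandwidths and take $b=C_0\omega$. By (8) and Markov's inequality, $Z_h\le a(h)$ for all $h$ with probability at least $0.9$. Finally, $|\mathcal H|\le C\log N$. ∎

**Proof of Corollary 1.** We always have $v\ge N^{-1/2}+\epsilon$, and the largest bandwidth gives $r\lesssim N^{-1/p}+N^{-1/2}+\epsilon$. This settles $p\le2$.

For $p\ge3$, let $T$ be the right side of (4). Balancing $h$ against the terms of $v(h)$, and using $\ell_1\lesssim\log N$, gives $r\gtrsim T$. If $T\ge N^{-1/p}$, the largest bandwidth gives $r\lesssim T$. Otherwise take $h\asymp T$, which settles Model A. Two terms remain in Model I.

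First, $\epsilon/(\ell_1\nu)\lesssim T$. If $\epsilon\le N^{-p/(p+2)}$, this follows from $T\ge N^{-2/(p+2)}$. Otherwise it follows from $\ell_1\asymp\log N$.

Second, $\epsilon/(\ell_2^{3/2}\sqrt\nu)\lesssim\epsilon+\epsilon/(\ell_1\nu)$. If $\epsilon<N^{-5/12}$, then $\nu$ decays as a power of $N$, so $\ell_1\sqrt\nu\lesssim1$. Otherwise $\ell_2\asymp\ell_1$, and the claim follows from the arithmetic–geometric mean inequality. ∎

**Proof of Corollary 2.** Theorem 2 bounds $\rho_{\rm tr}$. To bound $\rho_{\rm out}$, apply Lemma 2 with $w=1_B$, $W=W_0$, and $A$ the empirical measure restricted to $B$. This gives risk $O(N^{-1/2}+\epsilon)$. The lower bound follows from Theorem 4(b) and (4). ∎
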